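# Social Learning of Ranking: Top-$k$ Retrieval from a Single Gap, and with Agents Who See Everything

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential learning of a ranking, each agent privately observes a noisy comparison of two out of $n$ items, looks at earlier announcements, and announces an order for the pair. Haddadan and Gao showed that a planner who chooses the pairs can use $O(\gamma^{-5}n\log n)$ agents to list $m=O(\gamma^{-5}\log n)$ items that include the best $m/3$. They assume a bias $\gamma$ on every pair, strong stochastic transitivity, and agents who ignore all pairs but their own.

We first replace both assumptions on the signals by a single gap: the top $k$ items beat the others with bias $\gamma$, and all remaining comparisons may be adversarial. For every $k$ and small failure probability $\delta$, we find a list of size $k+O(\gamma^{-2}\log(1/\delta))$ with $O(\gamma^{-2}n\log(k/\delta))$ agents. Both bounds are optimal up to absolute constants. We then remove the assumption on the agents, which was left open. When agents are Bayesian about the entire history and the noise is constant, we find a list of size $(k\log n/\delta)^{O_\gamma(1)}$. A polynomial dependence on $1/\delta$ cannot be avoided in general.

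## 1 Introduction

Agents who act in sequence learn from their predecessors. Once the public record outweighs a private signal, they copy the record and their actions reveal nothing [2, 4]. This is known as *herding*. Haddadan and Gao [12] studied it when the unknown state is a ranking and each action compares two items. Each pair then yields only a few informative actions, but a planner who selects the pairs can still locate the top of the ranking.

Their theorem has two kinds of hypotheses. The first concerns the signals. Every pair must be biased toward the truth, even two nearly identical items at the bottom, and the biases must satisfy strong stochastic transitivity (SST). The second concerns the agents. An agent who compares $a$ with $b$ must ignore the evidence that $a$ beats $c$ and $c$ beats $b$. An agent who uses such evidence may herd on a pair that nobody has compared before. We ask:

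> *Which of these hypotheses does top-$k$ retrieval need?*

**Related Work.** The closest work is [12]. Its algorithm FindTopLog has the guarantee quoted in the abstract, with failure probability $1/n$. Its algorithm FindTopLogII shortens the list to $O_\gamma(\log\log n)$ with failure probability $1/\log n$, and still uses $O_\gamma(n\log n)$ agents.

Herding on a pair resembles a persistent comparison error. Braverman and Mossel [6] sort under such errors with $O_\gamma(n\log n)$ comparisons and rank error $O_\gamma(\log n)$, in time $n^{O(\gamma^{-4})}$. Geissmann et al. [10] achieve $O(n\log n)$ time for a common error probability below $1/4$. Addanki et al. [1] give a simple algorithm for an approximate maximum. These results need a total order with a bias on every pair.

When pairs can be resampled freely, selection has tight bounds [8], and a Condorcet winner can be identified without a total order [15]. Dang and Huang [7] find a short list containing the maximum when a few items compare arbitrarily and the others compare without noise.

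Known remedies for herding include agents who act on their signals alone [17], a planner who withholds information [14], and questions to earlier agents [16]. Our planner for Bayesian agents hides nothing and only chooses the pairs.

We borrow several tools:

- Removing a constant fraction of the items in each round is the plan of [12].
- Our ladder is an exclusion process of the kind studied in [3, 9]. Exponential potentials for such chains appear in [11].
- Our credit rule is a sequential test in the style of Wald [18]. Its counting argument is a noisy relative of the one in [7].
- Our search against reference items is a discrete form of Horstein's probabilistic bisection [13].
- Our lower bounds use standard changes of measure, and have precedents in [8, 10, 12].

**Summary of Contributions.** Let $\delta$ be the failure probability, and put
$$\ell=\ln(2/\gamma),\qquad \Lambda=\ln(1/\delta)+\ell\ln\ln n+\ell^2/\gamma^2 .$$

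1. *A single gap suffices* (Theorem 1). Assume only that the top $k$ items beat the others with bias $\gamma$. We classify all but $O(\gamma^{-2}\Lambda)$ items as inside or outside the top $k$, using $O(\gamma^{-2}n(\Lambda+\log k))$ agents. No pair is shown twice, so the result also holds for persistent errors. It implies the guarantees of both algorithms of [12], with better bounds.
2. *Agents may see everything* (Theorem 2). Let $Q=k\ln n/\delta$. With constant noise and fully Bayesian agents, $O_\gamma(n\log Q)$ agents yield a list of size $Q^{O_\gamma(1)}$ that contains the top $k$. With high probability no agent herds.
3. *Lower bounds* (Theorem 3). Both bounds in Theorem 1 are optimal up to absolute constants when $\Lambda=O(\log(1/\delta))$. This includes $\delta=1/n$ for large $n$. With Bayesian agents, no list shorter than $n/2$ has failure probability below $n^{-O_\gamma(1)}$.

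## 2 The Model of Signals and Agents

There is a set $\mathcal N$ of $n\ge3$ items. At each step a planner shows a pair to a new agent, who announces its winner. The *history* consists of the pairs, the announcements and the planner's coin flips so far. Throughout, $1\le k<n$, $0<\gamma<1/2$, $0<\delta\le1/2$, and
$$p=\tfrac12+\gamma,\qquad q=1-p,\qquad \lambda=p/q .$$
When there is a true ranking $a_1\succ\dots\succ a_n$, we write $\mathrm{Top}(k)=\{a_1,\dots,a_k\}$.

**Private Signals.** Each agent receives an independent noisy comparison of her pair. In the *constant-noise* model, the ranking is uniformly random and every signal is correct with probability $p$.

**Local Agents.** These are the agents of [12]. A local agent looks only at earlier announcements about her own pair. She reports her signal unless one order leads by at least two, and in that case she follows it. In particular, the first agent on a pair reports her signal. Call a pair *fresh* if it has not yet been shown, and *used* otherwise. Our first algorithm needs only the following.

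**Assumption 1 (Single gap).** *There is a set $K$ of $k$ items with this property. Whenever a fresh pair $a\in K$, $b\notin K$ is shown, $a$ wins with probability at least $p$, conditionally on the history.*

All other answers are arbitrary and may depend on the history. In the model of [12], Assumption 1 holds with $K=\mathrm{Top}(k)$ for every $k$, with or without SST.

**Bayesian Agents.** In the constant-noise model, a Bayesian agent knows the planner's algorithm and the whole history. She announces the more probable order of her pair and breaks ties toward her signal. Call $\mathbb P(a\succ b\mid\text{history})$ the *public belief*. If it lies in $[q,p]$, she reports her signal. Otherwise she herds, and her action does not depend on her signal.

For either kind of agent, an action is *informative* if the history leads her to report her signal.

## 3 Top-$k$ Inference under Weaker Assumptions

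### 3.1 Top-$k$ Discovery from a Single Gap

Let $m_0=C_0\gamma^{-2}\Lambda$ for an absolute constant $C_0$. Put
$$\theta=\gamma/3,\qquad \varepsilon=\gamma/1200,\qquad h=10\lceil110\ell/\gamma\rceil .$$
A round that begins with $M$ undecided items uses
$$w=\lfloor M/h\rfloor,\quad T=\Big\lceil\frac{hM}{\theta\varepsilon}\Big\rceil,\quad D=\frac{300(\Lambda+\ln\min\{k,M\})}{\gamma^2},\quad B=\frac{\gamma D}{30}.$$

> **Algorithm 1: Sandwich.** Start with $A=\emptyset$ and $S=\mathcal N$. While $M=|S|>m_0$, run the following round. At the end, return $(A,S)$.
>
> 1. If $k-|A|>M/2$, the round is *reversed*: read every answer with winner and loser exchanged.
> 2. *Ladder.* Put $w$ items of $S$ on each of the levels $1,\dots,h$. Repeat the following $T$ times. Choose $i\in\{1,\dots,h-1\}$ uniformly, and a uniform item from each of the levels $i$ and $i+1$. If this pair is fresh, show it. Otherwise choose its winner by a fair coin. Put the winner on level $i+1$ and the loser on level $i$.
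> 3. *Credit.* Let $R$ be the set of items on the lowest $h/10$ levels, and give each of them credit $B$. Draw a graph $G$ on $R$ that includes each pair independently with probability $D/|R|$. Go through its edges in turn. Show an edge if it is fresh and both ends have positive credit. The winner gains $1-\gamma$ and the loser pays $1+\gamma$.
> 4. Remove from $S$ the $\lceil|R|/2\rceil$ items of $R$ with least credit. In a reversed round, add them to $A$.

We take $C_0$ large enough that every $M\ge m_0$ satisfies
$$M\ge11h,\qquad w\ge\Lambda,\qquad \varepsilon w\ge2000(\ln M+2\ln\ln n),\tag{1}$$
together with two similar conditions that appear in the proofs. This is possible because $\varepsilon w=\Omega(C_0\Lambda/\ell)$ at $M=m_0$, whereas $\ln\ln n\le\Lambda/\ell$ and $\ln(\Lambda/\gamma^2)\le\sqrt\Lambda/\gamma\le\Lambda/\ell$.

By (1), $|R|\ge M/11$. So the sizes $M$ form a deterministic sequence that shrinks by a factor of at least $22/21$ per round, and there are at most $22\ln n$ rounds.

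**Outline of the proof.** We maintain the invariant $A\subseteq K\subseteq A\cup S$. Call the items of $S\cap K$ *marked* in an ordinary round, and those of $S\setminus K$ marked in a reversed round. Under the invariant there are at most $\min\{k,M/2\}$ marked items. A marked item wins a fresh comparison against an unmarked one with probability at least $p$. We must show that no marked item is removed.

Counting wins is not enough, since a marked item may lose to all other marked items. The ladder is unaffected by such losses, because exchanging two marked items does not change the number of marked items on any level. It produces a set $R$ in which marked items are rare, and there a sequential test protects each of them.

Both steps need a supply of fresh pairs, although $S$ depends on earlier answers. The next lemma provides it and is proved in the appendix.

**Lemma 1.** *Fix a round. Except with probability $e^{-\Lambda}$, the following holds throughout the round for all disjoint $Y,Y'\subseteq S$ of size at most $w$:*
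$$\#\{\text{used pairs between }Y\text{ and }Y'\}\le\frac{|Y||Y'|}{10}+\frac{\varepsilon w^2}{100}.\tag{2}$$

**Lemma 2.** *Suppose the invariant holds at the start of a round. The probability that (2) holds throughout the ladder and $R$ has more than $2\varepsilon|R|$ marked items is at most $e^{-\Lambda}$.*

*Proof.* Let $x_i$ be the fraction of marked items on level $i$. Put $N_i=w(x_1+\dots+x_i)$ and $\psi(x)=\min\{x,1-x\}$.

*Step 1: one move.* Suppose index $i$ is chosen. Only $N_i$ can change, by some $\Delta\in\{-1,0,1\}$. Exactly one item of the pair is marked with probability
$$\mu=x_i(1-x_{i+1})+x_{i+1}(1-x_i)\ge\psi(x_i).$$
By (2), the pair is of this kind and fresh with probability at least $0.9\mu-\varepsilon/50$. Hence
$$\mathbb E\Delta\le\tfrac12(x_{i+1}-x_i)-\gamma(0.9\mu-\varepsilon/50),\qquad \mathbb E\Delta^2\le\mu .$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, and $\gamma=3\theta$,
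$$\mathbb Ee^{\theta\Delta}-1\le\theta\big[\tfrac12(x_{i+1}-x_i)-\theta\psi(x_i)+0.06\,\theta\varepsilon\big].\tag{3}$$

*Step 2: a barrier.* Define
$$z_i=\min\big\{\tfrac34,\ \varepsilon(1+\theta/6)^{\max\{0,\,i-h/10\}}\big\},\qquad y_i=x_i-z_i .$$
The choice of $h$ gives $z_i=3/4$ for $i\ge h/5$. Thus $w\sum_iz_i\ge0.6hw\ge M/2\ge N_h$. We also have $\psi(z_i)\ge\varepsilon$ and $\frac12(z_{i+1}-z_i)\le\theta z_i/12\le\theta\psi(z_i)/4$. Since $\psi$ is 1-Lipschitz, the bracket in (3) is at most
$$\tfrac12(y_{i+1}-y_i)+\theta|y_i|-0.69\,\theta\varepsilon .$$

*Step 3: a potential.* Let $Z_i=\exp(\theta w(y_1+\dots+y_i))$ and $\Psi=\sum_{i=1}^{h-1}Z_i$. Then $Z_0=1$ and $Z_h\le1$. Summation by parts gives
$$\sum_{i=1}^{h-1}Z_i(y_{i+1}-y_i)=Z_hy_h-Z_0y_1-\sum_{i=1}^hy_i(Z_i-Z_{i-1})\le2-\sum_{i=1}^{h-1}|y_i|Z_i\big(1-e^{-\theta w|y_i|}\big).$$
If $w|y_i|\ge4$, the last factor is at least $2\theta$, so this term cancels $\theta|y_i|Z_i$. Otherwise $\theta|y_i|\le4\theta/w\le0.19\,\theta\varepsilon$. Therefore the expected change of $\Psi$ in one move is at most
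$$\frac{\theta}{h-1}\Big(1-\frac{\theta\varepsilon}{2}\Psi\Big).$$

Set $\Psi$ to zero permanently if (2) fails. Initially $\Psi\le he^{\theta M/2}$, so after $T$ moves $\mathbb E\Psi\le h+2/(\theta\varepsilon)=O(\gamma^{-2})$. The event in the lemma implies $Z_{h/10}>e^{\theta\varepsilon|R|}$, and $\theta\varepsilon|R|\ge C_0\Lambda/39600$. For large $C_0$, Markov's inequality finishes the proof. ∎

**Lemma 3.** *Suppose that after the ladder, (2) holds and $R$ has at most $2\varepsilon|R|$ marked items. Then a marked item is removed with probability at most $2e^{-\Lambda}$.*

*Proof.* Call an item *bankrupt* if its credit is not positive. We show that at least half of $R$ goes bankrupt and that no marked item does.

Each comparison lowers the total credit by $2\gamma$, and every credit stays above $-2$. So the number of comparisons is at most
$$(B+2)|R|/(2\gamma)<D|R|/40.\tag{4}$$
Let $Y\subseteq R$ with $|Y|\ge|R|/2$. Averaging (2) over disjoint $w$-subsets of $Y$ shows that at most a fifth of the pairs in $Y$ are used. So $Y$ contains at least $|R|^2/20$ fresh pairs when $G$ is drawn. By Chernoff's bound, every such $Y$ contains at least $D|R|/40$ fresh edges of $G$, except with probability $2^{|R|}e^{-D|R|/160}\le e^{-\Lambda}$. If the items that never go bankrupt formed such a set, all these edges would be shown. This contradicts (4).

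Now fix a marked $a\in R$. Its expected number of marked neighbors in $G$ is at most $2\varepsilon D=B/20$. Except with probability $2^{-B/3}$, it has fewer than $B/3$ of them, and they cost it less than $B/2$.

Against an unmarked opponent, its gain has conditional mean at least $\gamma$ and range $2$. By Hoeffding's lemma, $\exp(2\gamma\cdot\text{net loss to unmarked items})$ is a supermartingale. So this loss ever reaches $B/2$ with probability at most $e^{-\gamma B}$. Finally, $\min\{k,M\}(2^{-B/3}+e^{-\gamma B})\le e^{-\Lambda}$. ∎

**Theorem 1.** *Under Assumption 1, Sandwich returns disjoint sets $A,S$ with $|S|\le C_0\gamma^{-2}\Lambda$ and*
$$\mathbb P(A\subseteq K\subseteq A\cup S)\ge1-\delta .$$
*It shows no pair twice, and uses $O(\gamma^{-2}n(\Lambda+\log k))$ agents in the worst case.*

*Proof.* A round that removes no marked item preserves the invariant. By Lemmas 1–3, the failure probability is at most $88e^{-\Lambda}\ln n$. This is below $\delta$, since $\ell>1$ and $\ell^2/\gamma^2>7$. By (4), a round uses at most $T+DM=O(\gamma^{-2}M(\Lambda+\log k))$ agents. The sizes $M$ sum to at most $22n$. ∎

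With a hash table of used pairs, the expected running time obeys the same bound as the number of agents.

To compare with [12], take $k=\lceil m_0\rceil$ and pad $A\cup S$ to size $m=2k$. This list contains $\mathrm{Top}(m/2)$ and costs $O(nm)$ agents.

- For $\delta=1/n$, we get $m=O(\gamma^{-2}\log n+\gamma^{-4}\ell^2)$ in place of $O(\gamma^{-5}\log n)$.
- For $\delta=1/\log n$, we get $m=O_\gamma(\log\log n)$ with $O_\gamma(n\log\log n)$ agents in place of $O_\gamma(n\log n)$.

### 3.2 Top-$k$ Discovery with Bayesian Agents

With Bayesian agents a fresh pair need not be informative. The planner must keep the public belief about each pair it shows inside $[q,p]$. In this subsection all constants depend only on $\gamma$.

Generate the ranking from independent uniform values $U_a\in[0,1]$, with $a\succ b$ if $U_a<U_b$. The planner will turn a few items into *rulers*, whose values are accurately known. Every other item is compared with rulers near the median of its own posterior.

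**Parameters.** Define $\beta$ by $(\frac12+\beta)/(\frac12-\beta)=\sqrt\lambda$. Then $2\beta=\tanh(\frac14\ln\lambda)$ and $2\gamma=\tanh(\frac12\ln\lambda)$, so $\gamma/2\le\beta<\gamma$. A probability is *central* if it is within $\beta$ of $1/2$. Put $\sigma=(\gamma-\beta)/4$, and fix $\bar p$ strictly between $p^2+q^2$ and $p$.

The proof of Lemma 5 fixes an even constant $s_0$ and a constant $\kappa\le\sigma/8$. We then choose a large $C_1$, and after it a large $C_2$. With $Q=k\ln n/\delta$, put
$$d=\lceil C_1\ln Q\rceil,\qquad t^*=\lceil C_1\ln n\rceil,\qquad \eta=Q^{-C_2},\qquad \tau=\frac{16k}{\delta n}.$$
Let $J\ge0$ be the least integer with $\frac12(1-\eta)^J\le\tau$. Then $J\le\eta^{-1}\ln n$. The *grid* consists of the points
$$g_{-j}=\tfrac12(1-\eta)^j,\qquad g_j=1-g_{-j}\qquad(0\le j\le J).$$
Finally, put
$$\xi=\frac{\kappa\eta}{8(J+1)},\quad s^*=\lceil\xi^{-3}\rceil,\quad N_1=\lceil\xi^{-2}\rceil(2s^*+1),\quad N=N_1\big\lceil(2J+2)^{1/\kappa}\big\rceil,$$
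and $m^*=2N+(2J+1)N_1=Q^{O_\gamma(1)}$. If $n\le m^*$, we list every item. Otherwise $Q\le n$ and $1/n\le\tau/2\le g_{-J}\le\tau<1/2$.

**Rulers and parked items.** The rulers built so far are $r_j$ for $j_-\le j\le j_+$. They are *accurate* if $U_{r_0}$ is within $\xi$ of $1/2$, and all the ratios
$$U_{r_{-j-1}}/U_{r_{-j}}\qquad\text{and}\qquad(1-U_{r_{j+1}})/(1-U_{r_j})\qquad(j\ge0)$$
are within $\xi$ of $1-\eta$.

An item is *active* until it is discarded or retired. Active items are compared only with rulers. The *nominal* distribution function $\hat F_a$ of such an item is the posterior of $U_a$, computed as if $U_{r_j}=g_j$ for every $j$. It is linear between consecutive grid points.

An active item is *parked at the top* if $\hat F_a(g_{j_-})\ge\frac12-\beta$. It is *parked at the bottom* if $\hat F_a(g_{j_+})\le\frac12+\beta$.

> **Algorithm 2: RulerSearch.** Retire $N_1$ items and build $r_0$ from them. Then alternate two steps.
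>
> 1. *Search.* While some active item $a$ is not parked, let $t$ be its number of comparisons. Discard it if $t=t^*$, if it has fewer than $\bar pt-d$ wins, or if no $\hat F_a(g_j)$ is central. Otherwise compare it with $r_j$, for the least $j$ with $\hat F_a(g_j)$ central.
> 2. *Extend.* Find an end where at least $N$ items are parked and the last ruler, $r_{-J}$ or $r_J$, is not yet built. If there is none, stop. Otherwise retire $N_1$ of these items whose nominal distribution functions differ pairwise by at most $\kappa$, and build the next ruler from them.
>
> Output all active and retired items. If a build fails or there are more than $m^*$ such items, output nothing.

Step 1 is well defined, because every central grid point of an unparked item lies between $g_{j_-}$ and $g_{j_+}$. Step 2 is possible by pigeonhole, because there are at most $(2J+2)^{1/\kappa}$ nondecreasing sequences $(\lfloor\hat F_a(g_j)/\kappa\rfloor)_j$.

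A comparison changes the nominal odds of any event by a factor of at most $\lambda$, and only unparked items are searched. So we always have $\hat F_a(g_{j_-})\le\frac12+\beta$ and $\hat F_a(g_{j_+})\ge\frac12-\beta$. In particular, *a parked item is central at the end where it is parked.*

> **Algorithm 3: Build.** We describe the top end, with current ruler $r=r_{j_-}$. The bottom end is symmetric. Split the $N_1$ items into $\lceil\xi^{-2}\rceil$ trials, each with a candidate $b$ and $s^*$ pairs of testers. Run trials until a candidate is accepted. That candidate is the new ruler.
>
> 1. At step $s$, a fair coin assigns one tester of pair $s$ to be compared with $b$, and the other with $r$.
> 2. Let $W_s$ be the number of losses minus the number of wins of $b$. Abandon the trial if $s<s_0$ and $|W_s|>1$, or if $s\ge s_0$ and $|W_s|>4\gamma(\beta+\sigma)s$.
> 3. After $s^*$ steps, write the fractions of comparisons lost by $b$ and by $r$ as $q+2\gamma\hat y_b$ and $q+2\gamma\hat y_r$. Accept $b$ if $|\hat y_b-(1-\eta)\hat y_r|\le q\xi/2$.
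>
> To build $r_0$, omit the comparisons with $r$, set $\hat y_r=1$, and replace $1-\eta$ by $1/2$.

**Outline of the proof.** We analyze the *truthful run*, in which every agent reports her signal. Consider an observer who knows the history and also the values of the rulers built so far. Write $\mathcal G$ for this information. The observer's posterior factorizes, and we show that her belief about each pair shown is well inside $[q,p]$. The public belief is an average of her beliefs. It follows that Bayesian agents reproduce the truthful run.

**Lemma 4.** *Suppose the rulers are accurate. Let $\chi$ be the increasing piecewise linear bijection of $[0,1]$ that sends each $U_{r_j}$ to $g_j$. Let $a$ be a non-ruler that has met only rulers. Given $\mathcal G$, the value $U_a$ is independent of all other values. Its distribution function $F_a$ is linear on each interval cut out by the rulers, and $|F_a-\hat F_a\circ\chi|\le\kappa/2$.*

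*Proof.* The posterior density of the values has one factor, $p$ or $q$, for each comparison. The planner's choices contribute no factor, since they depend only on the history. This gives independence and linearity.

By accuracy, the logarithm of the length of each interval differs from its nominal value by at most $4\xi(J+1)+2\xi/\eta\le\kappa$. So the log-odds of $F_a(u)$ and $\hat F_a(\chi(u))$ differ by at most $2\kappa$. The probabilities then differ by at most $\kappa/2$. ∎

The next lemma is proved in the appendix.

**Lemma 5.** *Suppose the rulers are accurate when a build starts.*

*(a) Before each comparison of a tester with $b$, the probability given $\mathcal G$ that the tester is better is within $\gamma-\sigma$ of $1/2$.*

*(b) The build produces an accurate ruler except with probability $e^{-c/\xi}$, for a constant $c>0$.*

An item that is better than all rulers wins exactly when the signal is correct. We now show that such an item survives.

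**Lemma 6.** *If the wins of an item in its search comparisons are independent with probability $p$, it is discarded with probability at most $\delta/(4k)$.*

*Proof.* The rulers that the item meets are determined by its own outcomes. Parking and retirement only delay or truncate this sequence. So we may assume that all rulers exist, and follow the item until it is parked or discarded.

For a grid point $v$, let $O_t(v)=(1-\hat F(v))/\hat F(v)$ after $t$ comparisons. We claim that at each comparison
$$\mathbb E\big[\sqrt{O_{t+1}(v)}\mid\text{past}\big]\le\zeta\sqrt{O_t(v)},\qquad \zeta=1-2\gamma^2q^2.\tag{5}$$
Let $\alpha$ and $\alpha'$ be the nominal probabilities of a win given $U<v$ and given $U>v$. The queried point $g$ has nominal mass at least $q$ on each side. If $v\le g$, then $\alpha=p$ and $\alpha'\le p-2\gamma q$. If $v\ge g$, then $\alpha'=q$ and $\alpha\ge q+2\gamma q$.

A win multiplies $O(v)$ by $\alpha'/\alpha<1$, and a loss multiplies it by $(1-\alpha')/(1-\alpha)>1$. Since $p\ge\alpha$, the expected factor in (5) is at most
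$$\sqrt{\alpha\alpha'}+\sqrt{(1-\alpha)(1-\alpha')}\le\sqrt{1-(\alpha-\alpha')^2}\le\zeta .$$
This proves (5). We now bound the three causes of a discard.

*Too many comparisons.* Initially $O_0(g_{-J})\le n$, and an unparked item has $O_t(g_{-J})>1$. By (5), this cause has probability at most $\sqrt n\,\zeta^{t^*}$.

*Too few wins.* By Hoeffding's lemma and the maximal inequality, this has probability at most $e^{-8(p-\bar p)d}$.

*No central point.* If comparison $t$ queries $v$, then $O_{t-1}(v)\le\sqrt\lambda$. Apply (5), the maximal inequality and a union bound over $t$. Except with probability $t^*\sqrt\lambda\,\zeta^d$, every such $v$ has $O_{t'}(v)<\lambda^{-1/2}$ for all $t'\ge t+d$. Equivalently, $\hat F(v)>\frac12+\beta$ at those times. Assume this.

Suppose that after $t'$ comparisons the item is unparked and has no central point. Then some $j$ has $\hat F(g_j)<\frac12-\beta$ and $\hat F(g_{j+1})>\frac12+\beta$. So $[g_j,g_{j+1}]$ has mass above $2\beta$.

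Put $t_0=\max\{0,t'-d\}$. Every point queried up to time $t_0$ is at least $g_{j+1}$. So at time $t_0$ the nominal density is constant on $[0,g_{j+1}]$, and the interval has mass at most $(g_{j+1}-g_j)/g_{j+1}\le\eta$. At time $t'$ its mass is therefore at most $\eta\lambda^d$. This is below $2\beta$ for large $C_2$, a contradiction.

For large $C_1$, each of the three probabilities is at most $\delta/(12k)$. ∎

**Theorem 2.** *In the constant-noise model with Bayesian agents, RulerSearch outputs a list $\Gamma$ with*
$$|\Gamma|\le(k\ln n/\delta)^{O_\gamma(1)},\qquad \mathbb P(\mathrm{Top}(k)\subseteq\Gamma)\ge1-\delta .$$
*It uses $O_\gamma(n\log(k\ln n/\delta))$ agents in expectation. With probability at least $1-\delta/n$, no agent herds.*

*Proof. Herding.* Let $\mathcal B$ be the event that some build in the truthful run fails or gives an inaccurate ruler. We have $2J+1\le1/\xi$, $1/\xi\ge Q^{C_2}$ and $\ln(n/\delta)\le Q$. So Lemma 5(b) gives $\mathbb P(\mathcal B)\le\sigma\delta/(8n)$ for large $C_2$.

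While the rulers are accurate, the belief given $\mathcal G$ about every pair shown is within $\gamma-\sigma$ of $1/2$. For a comparison with a ruler, this follows from centrality and Lemma 4. For a comparison with a candidate, it is Lemma 5(a). By averaging, the public belief is within
$$\gamma-\sigma+\tfrac12\,\mathbb P(\mathcal B\mid\text{history})$$
of $1/2$. By Doob's inequality, $\mathbb P(\mathcal B\mid\text{history})$ ever reaches $\sigma$ with probability at most $\delta/(8n)$.

Couple the real and truthful runs through the same values, signals and coins. By induction, they have the same history and the same public beliefs until the belief about a shown pair leaves $[q,p]$. So, except with probability $\delta/(8n)$, the runs coincide and nobody herds.

*The top items.* Accurate rulers have values at least $\tau/4$. The $k$-th smallest value has mean $k/(n+1)$, so it is below $\tau/4$ except with probability $\delta/4$. In that case each top item wins a search comparison exactly when the signal is correct. The indicators of correct signals are independent, so by Lemma 6 discards contribute at most $\delta/4$.

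*The size.* At most $(2J+1)N_1$ items are retired. When the algorithm stops, every active item is parked, and an unfinished end has fewer than $N$ parked items.

Suppose the rulers are accurate. By Lemma 4, an item parked at a finished end has its value in $[0,2\tau]\cup[1-2\tau,1]$ with probability at least $q$ given $\mathcal G$. So the expected number of such items, counted on this event, is at most $4n\tau/q=64k/(q\delta)$. It reaches $N$ with probability at most $\delta/4$. Otherwise the list has at most $m^*$ items. The failure probabilities sum to less than $\delta$.

*The agents.* Builds use at most $n$ agents, since each tester is used once. Until somebody herds, an item wins each search comparison with public probability at most $p^2+q^2<\bar p$. Its score, the number of wins minus $\bar pt$, thus has constant negative drift and stays at least $-d-1$. By optional stopping, the item has $O_\gamma(d)$ such comparisons in expectation. Runs with herding have probability below $1/n$ and at most $nt^*$ search comparisons. The total is $O_\gamma(n\log Q)$. ∎

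The planner never computes the public posterior. It keeps one nominal distribution per item, and uses polynomially many arithmetic operations.

### 3.3 Lower Bounds

**Theorem 3.** *In the constant-noise model, suppose a planner outputs a list $\Gamma$ of size $m<n/2$ that contains $\mathrm{Top}(k)$ with probability at least $1-\delta$. In (a) and (b), assume $\gamma\le1/4$ and $\delta\le1/100$.*

*(a) With local or Bayesian agents, the expected number of agents is at least $n\ln(k/\delta)/(27\gamma^2)$.*

*(b) With local agents, $m-k+1\ge\ln(1/\delta)/(216\gamma^2)$.*

*(c) With Bayesian agents, $\delta\ge\frac14n^{-C}$ for a constant $C=C(\gamma)$.*

*Proof.* Let $\mathbb P$ be the joint law of the ranking $a_1\succ\dots\succ a_n$ and the history. Let $\mathbb P_{ji}$ be their law when the signals come instead from the ranking in which $a_j$ has been moved up to rank $i$. This modified ranking is also uniform.

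The two laws differ only in the informative actions on the pairs $\{a_{i'},a_j\}$ with $i\le i'<j$. Let $L_{ji}$ count these actions. Each contributes $2\gamma\ln\lambda$ to the relative entropy, which is at most $9\gamma^2$ for $\gamma\le1/4$.

For $j>k$, let $E_j$ be the event that $a_1,\dots,a_{k-1}\in\Gamma$ and $a_j\notin\Gamma$. Let $i\le k$. Under $\mathbb P_{ji}$, the event $E_j$ says that the item of true rank $i$ is the only missing top item. Its probability $f_i$ does not depend on $j$, and $\sum_{i\le k}f_i\le\delta$. By data processing,
$$9\gamma^2\,\mathbb EL_{ji}\ge\mathbb P(E_j)\ln(1/f_i)-\ln2.\tag{6}$$

(a) Choose $i$ with $f_i\le\delta/k$, and sum (6) over $j>k$. Each action is counted at most once, and $\sum_j\mathbb P(E_j)\ge(1-\delta)(n-m)\ge0.495n$. The right side therefore sums to at least $\frac n3\ln(k/\delta)$.

(b) Put $u=m-k+1$. A successful list omits more than half of $a_{k+1},\dots,a_{k+2u}$. So some $j\le k+2u$ has $\mathbb P(E_j)\ge0.495$. On a given pair, each two informative actions start a herd with probability $p^2+q^2\ge1/2$. A pair thus has at most four informative actions in expectation, and $\mathbb EL_{jk}\le8u$. Now (6) gives $72\gamma^2u\ge\frac13\ln(1/\delta)$.

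(c) Let $H$ be binary entropy in nats. An informative action has public belief in $[q,p]$. It therefore carries at least $I=H(p^2+q^2)-H(p)>0$ nats about the ranking. By the chain rule, the expected number of informative actions is at most $n\ln n/I$.

A uniformly chosen item is in at most $2\ln n/I$ informative actions on average, and it is unlisted with probability at least $1/2$. So for some $j$, with probability at least $1/4$, the item $a_j$ is unlisted and is in at most $8\ln n/I$ informative actions. Under $\mathbb P_{j1}$, each such outcome is a failure and keeps at least a fraction $\lambda^{-8\ln n/I}$ of its probability. Take $C=8\ln\lambda/I$. ∎

Part (a) also shows that, for fixed $\gamma\le1/4$ and $\delta\le1/\log n$, the number of agents in Theorem 2 has the optimal order.

Part (c) separates the two kinds of agents. For $\delta=n^{-C}/5$ and $k=1$, local agents permit a list of size $O_\gamma(\log n)$. Bayesian agents force size $n/2=\delta^{-\Omega_\gamma(1)}$. Hence no bound of the form $Q^{o(1)}$ can replace the list size in Theorem 2.

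### 3.4 Exact Retrieval with Stubborn Agents

A stubborn agent always reports her signal. Assume that these signals also have bias at least $\gamma$ between $K$ and its complement.

**Corollary 1.** *After Sandwich, $O(\gamma^{-4}\Lambda^2)$ stubborn agents identify $K$ exactly with probability at least $1-2\delta$, for every $k$.*

*Proof.* Run linear-time selection [5] on $S$ to find its best $k-|A|$ items. Answer a comparison by transitivity if earlier answers imply it. Otherwise take the majority of $O(\gamma^{-2}\log(m_0/\delta))=O(\gamma^{-2}\Lambda)$ stubborn agents.

Except with probability $\delta$, every vote between $K$ and its complement favors $K$. The answers are acyclic, so they then extend to a total order in which $K\cap S$ comes first. Selection is correct for that order. ∎

For $\delta=1/n$ this uses $O_\gamma(\log^2n)$ stubborn agents, and for $\delta=1/\log n$ it uses $O_\gamma((\log\log n)^2)$. The bounds in [12], for fixed $k$, are $O_\gamma(\log^3n)$ and $O_\gamma(\log^2n\log\log n)$.

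## 4 Conclusion and Future Work

With local agents, a gap between the top $k$ items and the rest is enough for retrieval. For small $\delta$, it gives the bounds that are optimal even under a full ranking with constant noise. With Bayesian agents, short lists remain possible, because a planner can prevent herding through its choice of pairs.

Three questions remain. First, we do not know whether the last two terms of $\Lambda$ are necessary. Second, Theorem 2 is nontrivial only when $k/\delta$ is below a small power of $n$, and Theorem 3(c) applies only when $1/\delta$ is above a certain power of $n$. We have not decided whether Bayesian agents permit a list of size $O(\log n)$ at $\delta=1/n$. Third, the behavior of Bayesian agents is open when the pairs are random or the noise is not constant.

## Appendix

### Proof of Lemma 1

Say that a pair is *drawn* when a ladder move selects it or when it is put in $G$. Every used pair has been drawn.

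In a round of size $M$, each ladder move draws a given pair with conditional probability at most $1/((h-1)w^2)$. The graph draws it with probability at most $D/|R|$. These bounds sum to
$$\frac{T}{(h-1)w^2}+\frac{D}{|R|}=O\Big(\frac{\Lambda+\ln M}{\gamma^2M}\Big).$$
The sizes decrease geometrically. So the sum over all rounds of size at least $X$ is at most
$$\rho(X)=\frac{C'(\Lambda+\ln X)}{\gamma^2X},$$
where the absolute constant $C'$ does not depend on $C_0$.

Fix a family $\mathcal P$ of pairs at the start of a sequence of such rounds. Let $Z$ count its draws during those rounds. Multiplying conditional moment generating functions gives
$$\mathbb Ee^{sZ}\le\exp\big((e^s-1)\rho(X)|\mathcal P|\big)\qquad(s\ge0).\tag{7}$$

Now let $M$ be the size of the round in the lemma. For large $C_0$, we have $\rho(M)\le1/100$, and $\rho(X)\le X^{-1/2}$ for $X\ge M^8$. Divide the rounds up to and including this one into epochs. The *last* epoch has sizes in $[M,M^8)$. The *early* epochs have sizes in $[X,X^2)$, for $X=M^8,M^{16},M^{32},\dots$. There are at most $2\ln\ln n$ early epochs.

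Condition on the start of an early epoch. Fewer than $X^2$ items are undecided, and they include the eventual $S$. So there are at most $X^{4w}$ choices of $(Y,Y')$. For each choice, apply (7) with $e^s=X^{1/4}$ and $|\mathcal P|\le M^2\le X^{1/4}$. This gives $\mathbb P(Z\ge20w)\le eX^{-5w}$. Except with probability $eX^{-w}$, the epoch contributes fewer than $20w$ draws to every choice.

For the last epoch there are at most $M^{16w}$ choices. Taking $s=1$ in (7) gives
$$\mathbb P\big(Z\ge|Y||Y'|/10+20w\ln M\big)\le M^{-20w}.$$

The total exceptional probability is at most $M^{-w}\le e^{-\Lambda}$. Outside this event, the number of used pairs between $Y$ and $Y'$ is at most
$$|Y||Y'|/10+20w(\ln M+2\ln\ln n).$$
By (1), this implies (2). ∎

### Proof of Lemma 5

Condition on $\mathcal G$ at the start of a trial. By Lemma 4, the candidate and the testers have independent values, and their distribution functions differ pairwise by at most $2\kappa$.

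**Part (a).** Let $V=F_b(U_b)-\frac12$. Initially $V$ is uniform on $[-\frac12,\frac12]$. Given $V=v$, a new tester is better than $b$ with probability within $2\kappa$ of $\frac12+v$. So $b$ loses with probability within $4\gamma\kappa$ of $\frac12+2\gamma v$.

The comparisons with $r$ say nothing about $V$, since $U_r$ is known. After $s$ steps, the density of $V$ is therefore proportional to
$$(1+4\gamma v)^{(s+W_s)/2}\,(1-4\gamma v)^{(s-W_s)/2}\,e^{f(v)},\qquad |f(v)|\le2\kappa s/q.\tag{8}$$
We bound $|\mathbb EV|$ in a trial that has not been abandoned.

*Case $s\ge s_0$.* Put $z=W_s/(4\gamma s)$, so that $|z|\le\beta+\sigma$. The product of the first two factors in (8) is proportional to $e^{-s\phi(v)}$. Here $\phi(v)$ is the relative entropy of a coin of mean $\frac12+2\gamma z$ with respect to a coin of mean $\frac12+2\gamma v$. The Pinsker and chi-square bounds give
$$8\gamma^2(v-z)^2\le\phi(v)\le\frac{4\gamma^2(v-z)^2}{pq}.$$
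Compare the region $|v-z|>\sigma$ with the region $|v-z|\le\sigma\sqrt{pq}$. If $\kappa\le q\gamma^2\sigma^2/2$, the first region has posterior mass at most
$$\frac{\exp(-s(4\gamma^2\sigma^2-4\kappa/q))}{2\sigma\sqrt{pq}}\le\frac{e^{-2\gamma^2\sigma^2s}}{2\sigma\sqrt{pq}}.$$
Choose an even $s_0$ such that this is at most $\sigma$ for $s\ge s_0$, and such that
$$\sum_{s>s_0}2e^{-2\gamma^2\sigma^2s}\le\tfrac12.\tag{9}$$
This choice does not depend on $\kappa$. We obtain $|\mathbb EV|\le\beta+\frac52\sigma$.

*Case $s<s_0$.* Here $|W_s|\le1$. Without the factor $e^f$, the density (8) is $1+4\gamma W_sv$ times an even weight that does not increase with $|v|$. Under this weight, $v^2$ has mean at most $1/12$. So the mean of $V$ would be at most $\gamma/3\le\beta$ in absolute value.

The factor $e^f$ changes the normalized density by a factor within $e^{\pm4\kappa s_0/q}$. Choose $\kappa$ so small that this moves the mean by at most $\sigma$.

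In both cases, the next tester is better than $b$ with probability within $\beta+\frac52\sigma+2\kappa\le\gamma-\sigma$ of $1/2$.

**Part (b).** Let $\bar F$ be the average distribution function of the $2s^*$ testers. Both $\bar F$ and $F_b$ are strictly increasing, are linear on $[0,U_r]$, and are at least $q$ at $U_r$.

Imagine that all $s^*$ steps are performed even if the trial is abandoned. Given $U_b$, the steps are independent. The coin flips ensure that $\mathbb E\hat y_b=\bar F(U_b)$ and $\mathbb E\hat y_r=\bar F(U_r)$. By Hoeffding's inequality, both estimates are within $q\xi/8$ of their means, except with probability $4e^{-c_1/\xi}$ for a constant $c_1>0$. Call the trial *precise* in that case.

If a precise trial accepts, then $\bar F(U_b)/\bar F(U_r)$ is within $\xi$ of $1-\eta$. This ratio is below one, so $U_b<U_r$ and the ratio equals $U_b/U_r$. The new ruler is therefore accurate.

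It remains to show that some trial accepts. With probability at least $q^2\xi/2$,
$$|U_b/U_r-(1-\eta)|\le q\xi/4.\tag{10}$$
Under (10), a precise trial accepts unless it is abandoned. Also, each tester's distribution function at $U_b$ is then within $\beta+\kappa+2\eta\le\beta+\sigma/2$ of $1/2$. So each increment of $W_s$ has mean at most $4\gamma(\beta+\sigma/2)$ in absolute value.

The first $s_0$ outcomes alternate with probability at least $q^{s_0}$, and then $W_{s_0}=0$. Abandonment at a later step $s$ requires a deviation of more than $2\gamma\sigma s$ from the mean. By Hoeffding's inequality and (9), this happens with probability at most $1/2$.

Each trial thus accepts with conditional probability at least $q^{s_0+2}\xi/4-4e^{-c_1/\xi}\ge c_2\xi$, for a constant $c_2>0$ and large $C_2$. The probability that no trial accepts, or that some trial is imprecise, is at most
$$e^{-c_2/\xi}+4\lceil\xi^{-2}\rceil e^{-c_1/\xi}\le e^{-c/\xi}.$$

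For $r_0$, all the distributions are uniform. The same argument applies with $U_r=1$ and with $1/2$ in place of $1-\eta$. In that case (10) directly places each tester's distribution function at $U_b$ within $\xi$ of $1/2$. ∎
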